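# Cube-Root Bandit Regret for Online Markov Decision Processes with Strongly Concave Average Rewards

Claude

*Autonomous unpublished manuscript*

We study online Markov decision processes (MDPs) with continuous states and actions in the model of Ma, Zhao, Hatano, and Sugiyama (2016). The dynamics are known and have mixing time $\tau$, the rewards are bounded, the policy is $C_1$-Lipschitz in $L_1$, and the expected average rewards are $H$-strongly concave in an $N$-dimensional parameter. Full feedback gives regret $O(\log T)$ in this model. We prove that with bandit feedback, the minimax regret for large $T$ is $(\tau^4C_1^2T/H)^{1/3}$, up to factors polynomial in $N$ and $\log T$. The lower bound holds even when the reward function never changes and all state and action densities lie in $[1/2,3/2]$. The upper bound needs neither density bounds nor smoothness, although its algorithm is not computationally efficient. If the squared Hellinger distance between policies is also Hölder continuous of order $\alpha\in[1,2)$, the optimal exponent of $T$ is $(2-\alpha)/(4-\alpha)$. For $\alpha=2$, which covers gaussian policies with bounded features and fixed variance, the regret is polylogarithmic in $T$.

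## 1 Introduction

In an online MDP, an agent controls a Markovian system while the reward function changes from step to step (Even-Dar, Kakade, & Mansour, 2009). Ma et al. (2016) treated continuous states and actions by comparing the agent with a parametric class of policies. With full feedback, their online policy gradient (OPG) algorithm has regret $O(\sqrt T)$ for concave expected average rewards and $O(\log T)$ for strongly concave ones. With bandit feedback, they stated an $O(\sqrt T)$ bound that requires lower bounds on the state and action densities, and they asked for an improvement.

Earlier work suggests two possible answers for strongly concave rewards under bandit feedback:

- The rate might be $\sqrt T$, as in bandit convex optimization. There, $\Omega(N\sqrt T)$ regret is unavoidable even with smoothness and strong convexity (Shamir, 2013), and $\tilde O(N^{3/2}\sqrt T)$ is attainable without either (Bakhtiari, Jamieson, Lattimore, & Ratliff, 2026).
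- The rate might be $\log T$, as with gradient or two-point feedback (Agarwal, Dekel, & Xiao, 2010). The agent sees its own state and action, and can use them to estimate the gradient without bias.

We show that the rate is instead $T^{1/3}$, and we determine how it depends on $\tau$, $C_1$, and $H$, up to factors polynomial in $N$ and $\log T$. The exponent has a simple explanation. Two policies at distance $\delta$ differ on an event of probability $O(\delta)$, so comparing them estimates a derivative with variance $O(1/\delta)$. The comparison costs about $\delta^2$ per step, and $1/\delta+T\delta^2$ is smallest at $\delta\approx T^{-1/3}$.

The closest work on this kind of feedback concerns mediator feedback, in which a sampled outcome is observed together with its reward. For compact parameter sets, Papini, Metelli, Lupo, and Restelli (2019) obtained $\tilde O(\sqrt T)$ regret with fixed rewards and bounded Rényi divergences. Metelli, Papini, D'Oro, and Restelli (2021) and Eldowa, Cesa-Bianchi, Metelli, and Restelli (2024) proved upper and lower bounds for finite policy sets. Cesani, Papini, and Restelli (2026) studied sample complexity under bounded scores and gradient domination. To our knowledge, neither a polynomial lower bound nor an $o(\sqrt T)$ upper bound was known in the present model.

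Our algorithm takes its gaussian kernel and its use of convex domination from Bubeck, Lee, and Eldan (2017). It replaces their focus region and restarts with learning rates that decrease with distance in an adaptively chosen norm. Different learning rates for different experts appear in Bubeck, Devanur, Huang, and Niazadeh (2017). We also use blocking (Arora, Dekel, & Tewari, 2012), a delay for mixing (Neu, György, Szepesvári, & Antos, 2014), and balanced importance weights (Veach & Guibas, 1995). The lower bound follows the method of Assouad (1983). Hellinger continuity is a classical measure of regularity in statistics (Ibragimov & Has'minskii, 1981).

Section 2 defines the problem, and section 3 describes the algorithm. Section 4 gives the lower and upper bounds. Section 5 shows that OPG itself can have linear regret under bandit feedback. The lemmas are proved in the appendixes.

## 2 Online Markov Decision Process

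An instance consists of the following:

- Borel state and action spaces $S$ and $A$, an initial distribution, and a transition kernel.
- Policies $\pi(a|s;\theta)$ indexed by a compact convex set $\Theta\subset\mathbb R^N$ with nonempty interior.
- Reward functions $r_1,\dots,r_T$, fixed in advance, with $T\ge3$.

The agent knows everything except the reward functions. At step $t$, its algorithm $\mathcal A$ chooses $\theta_t\in\Theta$, possibly at random, from the history and the current state $s_t$. It draws $a_t\sim\pi(\cdot|s_t;\theta_t)$ and observes $a_t$, the number $r_t(s_t,a_t)$, and $s_{t+1}$.

Let $R_{\mathcal A}(T)$ be the expected total reward of $\mathcal A$, and let $R_\theta(T)$ be that of the fixed parameter $\theta$. With $\theta^*$ a maximizer of $R_\theta(T)$, the regret is
$$L_{\mathcal A}(T)=R_{\theta^*}(T)-R_{\mathcal A}(T).$$

We write $P_\theta$ for the state transition kernel under $\theta$, $d_\theta$ for its stationary distribution, and $\mu_\theta$ for the stationary state-action distribution. The expected average reward is $\rho_t(\theta)=\int r_t\,\mathrm d\mu_\theta$.

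The Euclidean norm is $\|\cdot\|$. For a signed measure $\omega$, $\|\omega\|_{\rm TV}$ is the total mass of $|\omega|$. The squared Hellinger distance is $h^2(P,Q)=\int(\sqrt{\mathrm dP}-\sqrt{\mathrm dQ})^2$.

## 3 Rescaled Kernel Algorithm

The algorithm has a block length $B$ and a step size $\eta$, both set in section 4.3. Let
$$K=\lceil100N\log T\rceil,\qquad\lambda=K^{-15}.$$

### 3.1 Weights and Exploration

By John's theorem, there are affine coordinates in which $\Theta$ contains the unit ball and lies in the concentric ball of radius $N$. The algorithm works in these coordinates, and $|\cdot|$ denotes their Euclidean and operator norms. Norms written $\|\cdot\|$ continue to refer to the original coordinates.

Let $U\subset(1-2/T)\Theta$ be a $1/T$-net of that set for $|\cdot|$, with at most $(3NT)^N$ points. Let $\zeta$ be uniform on the $2N$ vectors $\pm e_i/T$. Then $u+\zeta\in\Theta$ for every $u\in U$.

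The *memory* of the algorithm is a triple $\Xi=(G,M,b)$, consisting of a score function $G:U\to\mathbb R$, an invertible matrix $M$, and a vector $b$. It determines
$$w(u)=1+|Mu-b|+\frac{|M|}T,\qquad \nu(u)=\exp\frac{G(u)-\kappa}{w(u)},$$
where $\kappa$ is the unique number for which $\sum_u\nu(u)=1$. Put
$$m=\sum_u\nu(u)u,\qquad W=\sum_u\nu(u)w(u),\qquad l_v(u)=|v^\top M(u-m)|+\frac{|M^\top v|}T.$$

The memory is *balanced* if
$$W\le K\qquad\text{and}\qquad\sum_u\nu(u)l_v(u)\ge K^{-2}\quad\text{whenever }|v|=1.\tag{3.1}$$
To balance it, we repeat the following *moves*, recomputing $w,\nu,m,W$ after each one:

- If $W>K$, replace $(M,b)$ by $(M/2,b/2)$.
- Otherwise, select a unit vector $v$ that violates equation 3.1, by a fixed measurable rule. Add $K^{-2}vv^\top M$ to $M$ and $K^{-2}vv^\top Mm$ to $b$, using the old $M$ in both.

Proposition 2 shows that this procedure terminates.

To explore, draw a standard gaussian vector $Z^0$ and an independent fair bit $\chi$, and set
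$$Z=Z^0\,\mathbf 1\{|Z^0|\le K\},\qquad X=m+K^{-13}M^{-1}Z,\qquad\theta(\Xi;Z,\chi)=m+\chi(X-m).\tag{3.2}$$
Proposition 3 shows that $X\in\Theta$ when the memory is balanced. We have $\|X-m\|\le\sigma$, where the exploration radius is
$$\sigma=\max\{\|M^{-1}z\|:|z|\le K^{-12}\}.$$

Finally, let $z_{u,\zeta}=M(u+\zeta-m)/w(u)$. Let $D_u$ be the density of $\mathcal N(K^{-2}z_{u,\zeta},(1-\lambda)^2I)$ with respect to $\mathcal N(0,I)$, averaged over $\zeta$. Define
$$\psi_u(z)=\frac{D_u(z)-(1-\lambda)}\lambda.$$

### 3.2 Bandit Feedback

Divide time into $n=\lfloor T/B\rfloor$ blocks of length $B$, and act arbitrarily in any leftover steps. Draw independent fair bits $o_1,\dots,o_n$. Set $I_1=0$ and $I_k=\mathbf 1\{o_{k-1}=0,\ o_k=1\}$ for $k\ge2$. Two consecutive indicators are never both 1.

- Set $G=0$, $M=I$, and $b=0$, and balance the memory.
- For $k=1,\dots,n$, let $\Xi_k$ denote the current memory and do the following:
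  1. If $I_k=0$, draw a new pair $(Z_k,\chi_k)$. Otherwise, reuse the previous pair.
  2. Follow the parameter $\vartheta_k=\theta(\Xi_k;Z_k,\chi_k)$ throughout block $k$.
  3. If $I_k=1$, take $X$ from equation 3.2 and compute
     $$Y_k=2\sum_{t\in\text{block }k}\phi(s_t,a_t)\,r_t(s_t,a_t),\qquad\phi=\frac{\mathrm d(\mu_X-\mu_m)}{\mathrm d(\mu_X+\mu_m)}\in[-1,1].$$
     Add $\eta\,w(u)\psi_u(Z_k)Y_k$ to $G(u)$ for every $u$, and balance the memory again.

If $I_k=1$, then $\Xi_k=\Xi_{k-1}$ and $\vartheta_k=\vartheta_{k-1}$. Thus the state has mixed for a whole block before any reward is used.

## 4 Regret Analysis under Strong Concavity

### 4.1 Assumptions

**Assumption 1.** There is $\tau\ge1$ such that, with $\gamma=e^{-1/\tau}$, all state distributions $d,d'$ and all $\theta\in\Theta$ satisfy
$$\|(d-d')P_\theta\|_{\rm TV}\le\gamma\|d-d'\|_{\rm TV}.$$

This is the mixing condition of Even-Dar et al. (2009), which Ma et al. (2016) adopt. Their displayed formula places the absolute value inside both integrals; we use the standard form. Note that $1/(1-\gamma)\le2\tau$.

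**Assumption 2.** For all $s,\theta,\theta'$, we have $\|\pi(\cdot|s;\theta)-\pi(\cdot|s;\theta')\|_{\rm TV}\le C_1\|\theta-\theta'\|_1$.

**Assumption 3.** Every $r_t$ takes values in $[0,1]$.

**Assumption 4.** There is $H>0$ such that every function $\rho_t(\theta)+H\|\theta\|^2/2$ is concave.

These four conditions define the strongly concave model of Ma et al. The next one lets us treat more regular policies at the same time.

**Assumption 5.** There are $\alpha\in[1,2]$ and $V>0$ such that, for all $s,\theta,\theta'$,
$$h^2\big(\pi(\cdot|s;\theta),\pi(\cdot|s;\theta')\big)\le V\|\theta-\theta'\|_\alpha^\alpha.$$

Since $h^2(P,Q)\le\|P-Q\|_{\rm TV}$, *assumption 2 already implies assumption 5 with $\alpha=1$ and $V=C_1$.* A gaussian policy with fixed variance, whose mean is linear in $\theta$ with bounded features, satisfies it with $\alpha=2$, because $h^2$ is at most the Kullback-Leibler divergence.

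Both bounds are stated in terms of
$$\mathcal R=(\tau^2V)^{\frac2{4-\alpha}}\,H^{-\frac\alpha{4-\alpha}}\,T^{\frac{2-\alpha}{4-\alpha}}.$$
For $\alpha=1$ and $V=C_1$, this equals $(\tau^4C_1^2T/H)^{1/3}$.

### 4.2 Lower Bound

**Theorem 1.** *Fix $N\ge1$, $\tau\ge1$, $C_1,V,H>0$, and $\alpha\in[1,2)$, with $V\le C_1$ if $\alpha=1$. For every sufficiently large $T$, there are an MDP with $S=A=[0,1]$ and a policy class, smooth in $\theta$, that satisfy assumptions 1, 2, and 5 and have the following properties.*

*All policy densities, and all state densities under every algorithm, lie in $[1/2,3/2]$. For every algorithm $\mathcal A$, there is a single reward function $r_1=\dots=r_T$ with values in $[0,1]$ such that $-3HI\preceq\nabla^2\rho_t\preceq-HI$ and*
$$L_{\mathcal A}(T)\ge10^{-7}N\mathcal R.$$

The construction hides each coordinate of the best parameter in rare states. A visit to one of them affects the reward for about $\tau$ steps but supplies only one noisy observation.

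Let $\Theta=[-F,F]^N$, where $F\le1/2$ is a fixed positive number satisfying
$$32NHF^2\le1,\qquad32HF\le C_1,\qquad512NH^2F^2\le V.$$
Define
$$\delta=\Big(\frac{10^{-5}\tau^2V}{H^2T}\Big)^{\frac1{4-\alpha}},\qquad q=V\delta^\alpha,\qquad\beta=(1-Nq)\gamma,\qquad\Delta=\frac{2(1-\beta)H\delta^2}q.$$
Take $T$ so large that $T\ge1000\tau$, $\delta\le F$, $Nq\le1/(2\tau)$, $q\le C_1\delta$, and $\Delta\le1/8$. Then $1/(2\tau)\le1-\beta\le2/\tau$.

We use labels $(i,j,\pm)$ with $1\le i\le N$ and $1\le j\le T^3$.

- **Actions.** Split $A$ into intervals $A_+$ and $A_-$ of length $1/4$, one cell of length $q/(2T^3)$ for each label, and a remainder. In every state, the policy density is $1\mp16H\|\theta\|^2$ on $A_\pm$. It is $1\pm\frac12\sin(\theta^{(i)}/\delta)$ on cell $(i,j,\pm)$, and 1 on the remainder.
- **States.** Split $S$ into one cell of length $q/(2T^3(1-\beta))$ for each label and a remainder with label 0. This is possible because $Nq<1-\beta$. The initial state is uniform on $S$.
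- **Transitions.** If the action has a label, the next state receives that label. Otherwise, the state keeps its label with probability $\gamma$ and receives label 0 with probability $1-\gamma$. The next state is uniform within its cell.
- **Rewards.** Given $v\in\{-1,1\}^N$ and numbers $\xi_{ij}\in[-1/4,1/4]$, let
  $$r(s,a)=\tfrac12+\tfrac18(\mathbf 1_{A_+}-\mathbf 1_{A_-})(a)+\begin{cases}\xi_{ij}\pm v_i\Delta&\text{if }s\text{ has label }(i,j,\pm),\\0&\text{if }s\text{ has label }0.\end{cases}$$

The next two lemmas are proved in appendixes A and B.

**Lemma 1.** *For all $v$ and $\xi$, this instance satisfies assumptions 1 to 5 and the density and Hessian bounds of theorem 1. Its expected average reward is*
$$\rho(\theta)=\mathrm{const}-H\|\theta\|^2+H\delta^2\sum_iv_i\sin(\theta^{(i)}/\delta).$$
*Every algorithm, including a fixed policy, satisfies $|R_{\mathcal A}(T)-\sum_t\mathbb E\rho(\theta_t)|\le2\tau NH\delta^2$.*

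**Lemma 2.** *Draw $v$ uniformly. Independently, draw each $\xi_{ij}$ from the density $4\cos^2(2\pi x)$ on $[-1/4,1/4]$. Then every algorithm satisfies $\Pr(v_i\theta_t^{(i)}>0)\le5/8$ for all $i$ and $t$.*

To prove theorem 1, compare the algorithm with the parameter $\delta v/2$. For every real $y$, we have $\sin y-y^2\le\frac14\mathbf 1\{y>0\}$. Apply this with $y=v_i\theta^{(i)}_t/\delta$. By the two lemmas, the regret averaged over $(v,\xi)$ is at least
$$NH\delta^2T\Big(\sin\frac12-\frac14-\frac5{32}-\frac{4\tau}T\Big)\ge\frac{NH\delta^2T}{20}.$$
Since $H\delta^2T=10^{-10/(4-\alpha)}\mathcal R\ge10^{-5}\mathcal R$, some choice of $(v,\xi)$ gives the stated bound. $\square$

### 4.3 Matching Upper Bound

**Theorem 2.** *There are absolute constants $c_1,c_2$ for which the following holds. Suppose assumptions 1 to 5 hold. Let $\Lambda=1+\tau^2C_1^2/H$, and run the algorithm of section 3 with*
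$$B=\lceil K^4\tau\Lambda\rceil,\qquad\eta=\frac{K^{-c_1}}{\mathcal R+\tau\Lambda^2}.$$
*Then*
$$L_{\mathcal A}(T)\le K^{c_2}\big(\mathcal R+\tau\Lambda^2\big),\qquad K=\lceil100N\log T\rceil.$$

The term $\tau\Lambda^2$ does not depend on $T$. For $\alpha<2$ and large $T$, theorems 1 and 2 therefore agree up to factors polynomial in $N$ and $\log T$. For $\alpha=2$, we have $\mathcal R=\tau^2V/H$, and the bound is polylogarithmic in $T$.

The theorem is trivial if $B>T$. We therefore assume $B\le T$, which also gives $N,K\le T$. Note that $e^{-K}\le T^{-100N}$. We write $x\lesssim y$ if $x\le K^cy$ for an absolute constant $c$ that does not depend on $c_1$. The constants in $O(\cdot)$ are absolute.

Let $f_k=\sum_{t\in\text{block }k}\rho_t$. For $k\ge2$, let $\bar f_k$ be the mean of $f_k(\theta(\Xi_{k-1};Z,\chi))$ over a fresh pair $(Z,\chi)$. Choose $u^*\in U$ within $1/T$ of $(1-2/T)\theta^*$, and put $f_k^*=\mathbb E f_k(u^*+\zeta)$. With all sums over $k=2,\dots,n$, we decompose the regret as
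$$L_{\mathcal A}(T)=\Big(R_{\theta^*}(T)-\sum_kf_k^*\Big)+\sum_k\big(f_k^*-\mathbb E\bar f_k\big)+\Big(\sum_k\mathbb E\bar f_k-R_{\mathcal A}(T)\Big).\tag{4.1}$$

Let $J$ be the total number of balancing moves, $\sigma_k$ the exploration radius of $\Xi_k$, and $\ell=3\sqrt N\tau C_1$. The next three lemmas hold for an absolute constant $c$ and all sufficiently large $c_1$. They are proved in appendixes C, D, and E.

**Lemma 3.** *The first term of equation 4.1 is at most $2B+4\tau+2$.*

**Lemma 4.** *The second term is at most*
$$\frac{K^c}\eta-\frac{2\,\mathbb EJ}{\eta K^2}+\sum_k\mathbb E\Big[K^c\eta\big(B\tau^2V\sigma_{k-1}^\alpha+B^2\ell^2\sigma_{k-1}^2\big)-\frac{BH\sigma_{k-1}^2}{8K^2}\Big].$$

**Lemma 5.** *The third term is at most*
$$K^c+B\,\mathbb EJ+\big(3\tau\ell^2+K^c\eta B^2\ell^2\big)\sum_k\mathbb E\sigma_{k-1}^2.$$

In lemma 5, the cost of changing policies is quadratic in the exploration radius. This allows strong concavity to absorb it.

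To prove theorem 2, observe that $\ell^2\le9N\Lambda H$. The choice of $B$ then gives $3\tau\ell^2\le BH/(32K^2)$. For large enough $c_1$, we also have
$$2K^c\eta B^2\ell^2\le\frac{BH}{32K^2},\qquad B\le\frac2{\eta K^2},\qquad K^c\eta\le\frac1{16K^2\mathcal R}.$$
Adding the three lemmas therefore yields
$$L_{\mathcal A}(T)\le8B+\frac{2K^c}\eta+\frac B{16K^2}\sum_k\mathbb E\Big[\frac{\tau^2V\sigma_{k-1}^\alpha}{\mathcal R}-H\sigma_{k-1}^2\Big].$$
With $x=\sigma_{k-1}\sqrt{HT/\mathcal R}$, the expression in brackets equals $(\mathcal R/T)(x^\alpha-x^2)$, which is at most $\mathcal R/T$. The last term is thus at most $\mathcal R$. Since $B+1/\eta\le 2K^{c_1}(\mathcal R+\tau\Lambda^2)$, the theorem follows. $\square$

## 5 Regret of Online Policy Gradient with Bandit Feedback

Theorem 3 of Ma et al. (2016) states an $O(\sqrt T)$ bound for OPG. Its constants depend only on $N$, $\tau$, $C_1$, the diameter of $\Theta$, and the density lower bounds. The following example shows that this statement needs a further assumption.

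**Proposition 1.** *For every $T\ge3$, there is a one-state MDP with $\Theta=[-1/2,1/2]$ and a policy density that is smooth in $\theta$ and at least $1/8$, with the following property. For every initial parameter, some fixed reward function satisfies assumptions 1 to 4 with $\tau=1$, $C_1=1/2$, and $H=1/8$, and makes the regret of bandit OPG at least $T/128$ for all step sizes.*

*Proof.* Let $A=[-2,2]$. With probability $1/2$, the action is uniform on $A$. Otherwise, it is uniform on $[\theta-1,\theta+1]$ plus independent noise with a smooth symmetric density supported on $[-T^{-2},T^{-2}]$. The policy density lies in $[1/8,3/8]$, and assumption 2 holds with $C_1=1/2$.

Choose $x\in\{-1/2,1/2\}$ with $|x-\theta_1|\ge1/2$, and let $r(a)=1-(a-x)^2/8$. Then $\rho(\theta)=\mathrm{const}-(\theta-x)^2/16$.

The OPG update direction is $r(a_t)\,\partial_\theta\log\pi(a_t;\theta_t)$. It vanishes unless $a_t$ is within $T^{-2}$ of $\theta_t\pm1$, an event of probability at most $\frac32T^{-2}$. With probability at least $1/2$, the parameter therefore never moves, and each step then loses at least $1/64$. $\square$

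The gap is in appendix H of Ma et al., where a pointwise bound on $\nabla_\theta\pi$ is inferred from assumption 2. That assumption bounds only an integral.

## 6 Conclusion

Under uniform mixing, $L_1$-Lipschitz policies, bounded rewards, and strongly concave expected average rewards, the minimax bandit regret grows as $T^{1/3}$ up to logarithmic factors. Lower bounds on the densities do not improve this exponent, whereas stronger Hellinger continuity does.

Our bounds do not match in their dependence on $N$ and $\log T$, and we have made no attempt to reduce the large constant $c_2$. The algorithm uses a net of size exponential in $N$, exact stationary distributions, and the constants in the assumptions. An efficient algorithm with the same rate remains to be found.

## Appendix A: Proof of Lemma 1

The rewards lie in $[0,1]$ and the policy densities lie in $[1/2,3/2]$ by construction. An action has a label with probability $Nq$, whatever the parameter. Hence $(d-d')P_\theta$ is $\beta$ times the cellwise average of $d-d'$, which gives assumption 1.

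We have $|\|\theta\|^2-\|\theta'\|^2|\le2F\|\theta-\theta'\|_1$. The total variation norm between two policies is therefore at most
$$\Big(16HF+\frac q{2\delta}\Big)\|\theta-\theta'\|_1\le C_1\|\theta-\theta'\|_1.$$
For $x,y\ge1/2$, we have $(\sqrt x-\sqrt y)^2\le(x-y)^2/2$. The squared Hellinger distance is therefore at most
$$256H^2F^2\|\theta-\theta'\|_1^2+\frac q8\sum_i\min\Big\{2,\frac{|\theta^{(i)}-\theta'^{(i)}|}\delta\Big\}^2\le\Big(\frac V2+\frac V4\Big)\|\theta-\theta'\|_\alpha^\alpha.$$
This proves assumptions 2 and 5.

Under any algorithm, the probability $p_t(i,j,\pm)$ that $s_t$ has label $(i,j,\pm)$ obeys
$$p_{t+1}(i,j,\pm)=\beta\,p_t(i,j,\pm)+\frac q{2T^3}\Big(1\pm\frac12\mathbb E\sin(\theta_t^{(i)}/\delta)\Big).$$
By induction, the total mass of each pair $(i,j)$ is constant, and the state density stays in $[1/2,3/2]$. In particular, the $\xi_{ij}$ contribute only a constant to the expected reward.

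The imbalance $x_{t,i}=\sum_j(p_t(i,j,+)-p_t(i,j,-))$ satisfies $x_{1,i}=0$ and
$$x_{t+1,i}=\beta x_{t,i}+\frac q2\,\mathbb E\sin(\theta_t^{(i)}/\delta).$$
The expected reward at step $t$ is $\mathrm{const}-H\,\mathbb E\|\theta_t\|^2+\Delta\sum_iv_ix_{t,i}$. The fixed point of the recursion gives the formula for $\rho$, and hence the Hessian bounds. Summing the recursion gives
$$R_{\mathcal A}(T)-\sum_t\mathbb E\rho(\theta_t)=-H\delta^2\sum_{t,i}\beta^{T-t}v_i\,\mathbb E\sin(\theta_t^{(i)}/\delta).$$
Its absolute value is at most $NH\delta^2/(1-\beta)\le2\tau NH\delta^2$. $\square$

## Appendix B: Proof of Lemma 2

An action falls in a given pair of cells with probability $q/T^3$, regardless of the history. We may therefore draw in advance which pair, if any, contains the initial state and each action. Only the signs within the pairs depend on the parameters.

Fix $i$. Condition on these advance draws and on all $v_{i'},\xi_{i'j}$ with $i'\ne i$. Let $n_i$ be the number of draws with first index $i$. Then $\mathbb En_i\le q(T+2\tau)\le2qT$. The probability that two of them have the same second index is at most $\binom{T+1}2/T^3\le1/T$.

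Suppose there is no such repetition. When the state enters cell $(i,j,\pm)$, the sign has been chosen independently of $\xi_{ij}$. The rewards during the visit reveal only $\pm\xi_{ij}+v_i\Delta$. By symmetry, this is a fresh sample from the noise density shifted by $v_i\Delta$. The entire interaction can thus be simulated from $n_i$ independent samples of that density, without further knowledge of $v_i$.

The square root of the noise density is absolutely continuous on $\mathbb R$, and its derivative has squared $L_2$ norm $4\pi^2$. The shifts by $\Delta$ and $-\Delta$ therefore have $h^2\le16\pi^2\Delta^2$.

Recall that $h^2$ is subadditive over products and that $h$ bounds the difference between the probabilities of any event. Under $v_i=1$ and $v_i=-1$, the probabilities of any observable event thus differ by at most
$$4\pi\Delta\sqrt{2qT}+\frac1T\le16\sqrt2\,\pi\,\frac{H\delta^2}\tau\sqrt{\frac Tq}+\frac1T=16\sqrt2\,\pi\cdot10^{-5/2}+\frac1T\le\frac14.$$
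Hence no guess of $v_i$ is correct with probability above $5/8$. $\square$

## Appendix C: Proof of Lemma 3

Assumption 1 gives $R_{\theta^*}(T)\le\sum_t\rho_t(\theta^*)+4\tau$. Moreover, $u^*+\zeta=(1-2/T)\theta^*+(2/T)y$ for some $y$ with $|y|\le1$, and such a $y$ lies in $\Theta$. Concavity gives $\rho_t(u^*+\zeta)\ge\rho_t(\theta^*)-2/T$. The first block and the leftover steps contribute at most $2B$. $\square$

## Appendix D: Proof of Lemma 4

If $W\le K$, then $|Mm-b|\le K-1$ and $|M|\le KT$. Consequently,
$$|M(u-m)|+\frac{|M|}T\le\min\{Kw(u),\,3NKT\},\qquad w(u)\le4NKT.\tag{D.1}$$
In particular, $|z_{u,\zeta}|\le K$. For $|z|\le K$, the formula for the gaussian density then gives
$$D_u(z)\le(1-\lambda)^{-N}\,\mathbb E_\zeta\exp(K^{-2}z^\top z_{u,\zeta})\le3,\qquad|\psi_u(z)|\le3/\lambda.\tag{D.2}$$

### D.1 The Potential

Define
$$\Phi(\Xi)=\min_{x\in\mathbb R}\Big\{x+\sum_uw(u)\exp\frac{G(u)-x}{w(u)}\Big\}-\log|\det M|.$$
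The minimum is attained at $x=\kappa$, so $\Phi=\kappa+W-\log|\det M|$.

**Proposition 2.**

*(a) Every memory satisfies $\Phi\ge\max_uG(u)-N\log(NT)$. Initially, $\Phi+N\log(NT)\le K^2$.*

*(b) Each move lowers $\Phi$ by at least $1/(2K^2)$. Hence balancing terminates.*

*(c) Suppose $W\le K$. Add $w(u)y(u)$ to each $G(u)$, where $|y(u)|\le\bar y\le1/(9K)$. Then $\Phi$ increases by at most $\sum_u\nu(u)w(u)y(u)+K\bar y^2$. Before any further move, the new mean $m'$ satisfies $|M(m'-m)|\le36K^2\bar y$.*

*Proof.* (a) Since $\nu(u)\le1$, we have $\kappa\ge G(u)$. Also,
$$W-\log|\det M|\ge|M|/T-N\log|M|\ge-N\log(NT).$$
Initially $w\le N+2$, so the choice $x=(N+2)\log|U|$ gives $\Phi\le(N+2)(1+\log|U|)$. Now use $\log|U|\le3N\log T$.

(b) We bound the new potential by keeping $x=\kappa$. Halving replaces $w$ by $(1+w)/2\le w$. Since $G\le\kappa$, no exponential increases. The potential thus changes by at most $(1-W)/2+N\log2\le-1$.

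For the second kind of move, equation D.1 shows that the new function $w'$ satisfies
$$w'(u)\le w(u)+K^{-2}l_v(u)\le(1+1/K)\,w(u).$$
Put $g=\kappa-G(u)\ge0$. The function $t\mapsto te^{-g/t}$ is increasing. For $0<t\le(1+1/K)w(u)$, its derivative satisfies
$$(1+g/t)e^{-g/t}\le Ke^{-(1-1/K)g/t}\le K\nu(u)^{1-2/K}\le e^2K\big(\nu(u)+e^{-K}\big).$$
The last step follows by treating $\nu(u)\ge e^{-K}$ and $\nu(u)<e^{-K}$ separately. Since $v$ violates equation 3.1, the sum in $\Phi$ increases by at most
$$e^2K^{-1}\big(K^{-2}+3NKT\,|U|\,e^{-K}\big)\le2e^2K^{-3}.$$
Meanwhile, $\log|\det M|$ increases by $\log(1+K^{-2})$. The claim follows because $K\ge100$.

(c) For the first assertion, keep $x=\kappa$ and use $e^y\le1+y+y^2$.

For the second, let $\kappa+t$ be the new normalizer, so that $\nu'(u)=\nu(u)e^{y(u)-t/w(u)}$. If $t\le0$, Jensen's inequality gives $1\ge e^{-\bar y+|t|/W}$, so $|t|\le K\bar y$. If $t>0$, we use $\nu(w\le2K)\ge1/2$ to get
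$$1\le e^{\bar y}\,\frac{1+e^{-t/(2K)}}2.$$
Thus $e^{-t/(2K)}\ge1-2\bar y\ge e^{-4\bar y}$, and $t\le8K\bar y$.

In both cases, $|\log(\nu'/\nu)|\le9K\bar y\le1$, so $|\nu'-\nu|\le18K\bar y\,\nu$. Finally, $m'-m=\sum_u(\nu'(u)-\nu(u))(u-m)$ and $\sum_u\nu(u)|M(u-m)|\le2K$. $\square$

### D.2 The Surrogate Reward

Fix a balanced memory. Define the contracted points
$$x_{u,\zeta}=m+\frac{u+\zeta-m}{w(u)}=m+M^{-1}z_{u,\zeta}\in\Theta.$$
Let $\tilde{\mathbb E}$ denote expectation over $\zeta$ and an independent $u$ with probabilities $\nu(u)w(u)/W$. Then $\tilde{\mathbb E}z_{u,\zeta}=0$.

**Proposition 3.** *If $|y|\le K^{-4}$, then $m+M^{-1}y\in\Theta$. If $y$ is a symmetric random vector in this ball and $f$ is concave on $\Theta$, then $\tilde{\mathbb E}f(x_{u,\zeta})\le\mathbb Ef(m+M^{-1}y)$.*

*Proof.* For a unit vector $v$, the symmetry of $\zeta$ gives
$$\mathbb E_\zeta|v^\top M(u+\zeta-m)|\ge\max\Big\{|v^\top M(u-m)|,\frac{|M^\top v|}{NT}\Big\}\ge\frac{l_v(u)}{N+1}.$$
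By equation 3.1,
$$\tilde{\mathbb E}(v^\top z_{u,\zeta})_+=\tfrac12\tilde{\mathbb E}|v^\top z_{u,\zeta}|\ge\frac1{2(N+1)K^3}\ge K^{-4}.$$
The left side is the support function of the compact convex set $\{\tilde{\mathbb E}[t_{u,\zeta}z_{u,\zeta}]:0\le t_{u,\zeta}\le1\}$. Every $y$ with $|y|\le K^{-4}$ therefore has this form. Thus $m+M^{-1}y$ is a convex combination of $m$ and the points $x_{u,\zeta}$, and it lies in $\Theta$.

In particular, $m$ is an interior point. Both distributions in the claim have mean $m$. After subtracting a supporting affine function, we may assume that $f(m)=0$ and $f\le0$. For each $y$ in the ball, concavity then gives
$$f(m+M^{-1}y)\ge\tilde{\mathbb E}[t_{u,\zeta}f(x_{u,\zeta})]\ge\tilde{\mathbb E}f(x_{u,\zeta}).\qquad\square$$

**Proposition 4.** *Let $f:\Theta\to[0,B]$ be $BH$-strongly concave. Put $g=f-f(m)$ and $\Psi(u)=w(u)\,\mathbb E[\psi_u(Z)g(X)]$. For every $u\in U$,*
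$$\mathbb Ef(u+\zeta)-\mathbb Ef(\theta(\Xi;Z,\chi))+\frac{BH\sigma^2}{8K^2}\le\Psi(u)-\sum_{u'}\nu(u')\Psi(u')+O(T^{-2}).$$

*Proof.* Gaussian concentration gives $\Pr(|Z^0|>K-1)\le e^{-K}$. The vector $Z$ is symmetric and has covariance at least $I/2$. Hence $\mathbb E\|X-m\|^2\ge\sigma^2/(2K^2)$, and strong concavity yields
$$\mathbb Eg(X)\le-\frac{BH\sigma^2}{4K^2}.\tag{D.3}$$

Let $E_u=\mathbb Eg((1-\lambda)X+\lambda x_{u,\zeta})$. The argument of $g$ here is
$$m+K^{-13}M^{-1}\big((1-\lambda)Z+K^{-2}z_{u,\zeta}\big).$$
On the event $|Z^0|\le K-1$, we have $Z=Z^0$, and the vector in parentheses has norm at most $K$. Since $g(m)=0$, the definition of $D_u$ gives $E_u=\mathbb E[D_u(Z)g(X)]+O(Be^{-K})$. Errors of this size remain $O(T^{-2})$ after multiplication by $w(u)/\lambda$. Therefore,
$$\Psi(u)=w(u)\,\frac{E_u-(1-\lambda)\mathbb Eg(X)}\lambda+O(T^{-2}).\tag{D.4}$$

Concavity gives $E_u\ge(1-\lambda)\mathbb Eg(X)+\lambda\mathbb Eg(x_{u,\zeta})$ and $w(u)g(x_{u,\zeta})\ge g(u+\zeta)$. Thus
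$$\Psi(u)\ge\mathbb Eg(u+\zeta)-O(T^{-2}).\tag{D.5}$$

Next, let $Z'$ be an independent copy of $Z$, and put $y=K^{-13}\sqrt{(2-\lambda)/\lambda}\,Z'$. Then $|y|\le K^{-4}$. Apply proposition 3 to the concave function $x\mapsto\mathbb Eg((1-\lambda)X+\lambda x)$ to obtain
$$\tilde{\mathbb E}E_u\le\mathbb Eg\Big(m+K^{-13}M^{-1}\big((1-\lambda)Z+\sqrt{\lambda(2-\lambda)}\,Z'\big)\Big)=\mathbb Eg(X)+O(Be^{-K}).$$
The equality holds because the same combination of the untruncated vectors is standard gaussian. By equation D.4, $W\ge1$, and $\mathbb Eg(X)\le0$,
$$\sum_u\nu(u)\Psi(u)\le W\,\mathbb Eg(X)+O(T^{-2})\le\mathbb Eg(X)+O(T^{-2}).\tag{D.6}$$

Finally, $\mathbb Eg(\theta(\Xi;Z,\chi))=\frac12\mathbb Eg(X)$. The claim follows from equations D.3, D.5, and D.6. $\square$

### D.3 The Estimator

Let $Q_k(s,\theta)$ be the expected reward in block $k$ when the block starts at $s$ and the parameter is $\theta$.

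**Proposition 5.** *For all $s,\theta,\theta'$,*
$$\|\mu_\theta-\mu_{\theta'}\|_{\rm TV}\le\ell\|\theta-\theta'\|,\qquad|Q_k(s,\theta)-Q_k(s,\theta')|\le B\ell\|\theta-\theta'\|,$$
$$\Big|\int\big(Q_k(\cdot,\theta)-Q_k(\cdot,\theta')\big)\,\mathrm d(d_\theta-d_{\theta'})\Big|\le\tfrac43\tau\ell^2\|\theta-\theta'\|^2.$$

*Proof.* Put $\varepsilon=C_1\|\theta-\theta'\|_1\le\ell\|\theta-\theta'\|/(3\tau)$. For any signed measure $\omega$, the measure $\omega(P_\theta-P_{\theta'})$ has total mass zero and norm at most $\varepsilon\|\omega\|_{\rm TV}$. We use the identity
$$P_\theta^j-P_{\theta'}^j=\sum_{i=0}^{j-1}P_\theta^i(P_\theta-P_{\theta'})P_{\theta'}^{j-1-i}.$$

If $\omega$ is a probability measure, this gives $\|\omega(P_\theta^j-P_{\theta'}^j)\|_{\rm TV}\le2\tau\varepsilon$. Drawing the action adds at most $\varepsilon$. Letting $j\to\infty$ gives the first claim, together with $\|d_\theta-d_{\theta'}\|_{\rm TV}\le2\tau\varepsilon$. Summing over the block gives the second.

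If $\omega$ has total mass zero, the factors on both sides of $P_\theta-P_{\theta'}$ contract. The two state-action measures after $j$ transitions then differ by at most $(j\gamma^{j-1}+\gamma^j)\varepsilon\|\omega\|_{\rm TV}$. The sum over $j$ is at most $6\tau^2\varepsilon\|\omega\|_{\rm TV}$. Taking $\omega=d_\theta-d_{\theta'}$ gives the bound $12\tau^3\varepsilon^2$, which proves the third claim. $\square$

**Proposition 6.** *Conditionally on $I_k=1$, $\Xi_{k-1}$, and $Z_k$, with $m,X,\sigma$ computed from $\Xi_{k-1}$,*
$$\mathbb EY_k=f_k(X)-f_k(m)+O(Be^{-K}),\qquad\mathbb E|Y_k|\le2B\ell\sigma+O(Be^{-K}),$$
$$\mathbb EY_k^2\lesssim B\tau^2V\sigma^\alpha+B^2\ell^2\sigma^2+T^{-2}.$$

*Proof.* The same parameter is used in blocks $k-1$ and $k$. It is $X$ or $m$ with equal probability. Since $B\ge\tau K$, the law of block $k$ is within $2e^{-K}$ in total variation of the equal mixture of the two stationary processes. As $|Y_k|\le2B$, it suffices to prove the claims for this mixture.

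Under the mixture, $\mathbb E[2\phi r_t]=\rho_t(X)-\rho_t(m)$. Under either stationary process,
$$\mathbb E|\phi|\le\|\mu_X-\mu_m\|_{\rm TV}\le\ell\sigma,\qquad\mathbb E\phi^2\le\int\phi^2\,\mathrm d(\mu_X+\mu_m)\le2h^2(\mu_X,\mu_m).$$
This proves the first two claims.

Let $n_0=\lceil\tau K\rceil$, and run the two policies from a common state for $n_0+1$ actions. By assumption 5, each action lowers the Hellinger affinity $1-h^2/2$ of the trajectory laws by at most $NV\sigma^\alpha/2$. The laws of the last state-action pair thus have $h^2\le(n_0+1)NV\sigma^\alpha$. Each is within $2e^{-K}$ in total variation of its stationary law. The triangle inequality for $h$ gives
$$h^2(\mu_X,\mu_m)\le3(n_0+1)NV\sigma^\alpha+12e^{-K}.$$

Write $\phi_t=\phi(s_t,a_t)$. If $|t-t'|\le n_0$, the Cauchy-Schwarz inequality gives $\mathbb E|\phi_t\phi_{t'}|\le2h^2(\mu_X,\mu_m)$. There are at most $B(2n_0+1)$ such pairs. For every other pair, assumption 1 gives $\mathbb E|\phi_t\phi_{t'}|\le\ell^2\sigma^2+2e^{-K}$. Summing over all pairs proves the last claim. $\square$

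### D.4 Completing the Proof

Put $\hat\Psi_k(u)=w(u)\psi_u(Z_k)Y_k$ in blocks with $I_k=1$, and let $\nu_k$ be the weights of $\Xi_k$. By equation D.2, proposition 2(c) applies with $\bar y=3K^{15}\eta|Y_k|$. Indeed, $\bar y\le6K^{15}\eta B\le1/(9K)$ for large $c_1$.

The final score of $u^*$ is $\eta\sum_kI_k\hat\Psi_k(u^*)$. Add up all changes in $\Phi$ and apply proposition 2 to obtain
$$\sum_kI_k\Big(\hat\Psi_k(u^*)-\sum_u\nu_k(u)\hat\Psi_k(u)\Big)\le\frac{K^2}\eta-\frac J{2\eta K^2}+9K^{31}\eta\sum_kI_kY_k^2.\tag{D.7}$$

The memory $\Xi_{k-1}$ depends on the schedule only through $o_1,\dots,o_{k-2}$. It is therefore independent of $I_k$, which equals 1 with probability $1/4$. On that event, $\Xi_k=\Xi_{k-1}$, and $Z_k=Z_{k-1}$ was drawn independently of this memory.

By propositions 6 and 4, the expectation of the left side of equation D.7 is at least
$$\frac14\sum_k\mathbb E\Big[f_k^*-\bar f_k+\frac{BH\sigma_{k-1}^2}{8K^2}\Big]-O(1).$$
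Bounding $\mathbb E[I_kY_k^2]$ by proposition 6 and multiplying by 4 proves lemma 4. $\square$

## Appendix E: Proof of Lemma 5

Let $s^{(k)}$ be the first state of block $k$. Since rewards are nonnegative,
$$R_{\mathcal A}(T)\ge\sum_k\mathbb EQ_k(s^{(k)},\vartheta_k).$$

We first replace $\vartheta_k$ by $\vartheta_k'=\theta(\Xi_{k-1};Z_k,\chi_k)$. The two agree unless $I_{k-1}=1$. If the update after block $k-1$ causes a balancing move, the replacement costs at most $B$. These costs total at most $B\,\mathbb EJ$.

If the update causes no move, $M$ is unchanged, so the two parameters differ only by the change in $m$. Proposition 2(c) gives
$$\|\vartheta_k-\vartheta_k'\|\lesssim\eta\sigma_{k-1}|Y_{k-1}|.$$
By propositions 5 and 6, the expected cost in this case is
$$\lesssim\eta B^2\,\mathbb E\big[\ell^2\sigma_{k-1}^2+\ell\sigma_{k-1}e^{-K}\big]\lesssim\eta B^2\ell^2\,\mathbb E\sigma_{k-1}^2+T^{-2}.$$

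Next, put $\Gamma(\theta,\theta')=\int Q_k(s,\theta')\,d_\theta(\mathrm ds)$, so that $\Gamma(\theta,\theta)=f_k(\theta)$. Condition on the schedule, the history before block $k-1$, and the pairs $(Z_{k-1},\chi_{k-1})$ and $(Z_k,\chi_k)$. These determine $\vartheta_{k-1}$ and $\vartheta'_k$. The state $s^{(k)}$ is then within $2e^{-K}$ in total variation of $d_{\vartheta_{k-1}}$. Hence
$$\mathbb EQ_k(s^{(k)},\vartheta_k')=\mathbb E\Gamma(\vartheta_{k-1},\vartheta_k')+O(T^{-2}).$$

Now condition only on the schedule and $\Xi_{k-1}$. The memory does not change between the drawing of $(Z_{k-1},\chi_{k-1})$ and the start of block $k-1$. Both $\vartheta_{k-1}$ and $\vartheta_k'$ therefore have the law used to define $\bar f_k$. They are equal if $I_k=1$ and independent otherwise, so they are exchangeable. Abbreviating them to $\theta$ and $\theta'$, we get
$$\begin{aligned}\mathbb E\bar f_k-\mathbb E\Gamma(\theta,\theta')&=\tfrac12\,\mathbb E\big[\Gamma(\theta,\theta)+\Gamma(\theta',\theta')-\Gamma(\theta,\theta')-\Gamma(\theta',\theta)\big]\\&=\tfrac12\,\mathbb E\int\big(Q_k(\cdot,\theta)-Q_k(\cdot,\theta')\big)\,\mathrm d(d_\theta-d_{\theta'})\\&\le3\tau\ell^2\,\mathbb E\sigma_{k-1}^2.\end{aligned}$$
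The inequality uses proposition 5 and $\|\theta-\theta'\|\le2\sigma_{k-1}$. Summing these bounds over $k$ proves the lemma. $\square$

## References

Agarwal, A., Dekel, O., & Xiao, L. (2010). Optimal algorithms for online convex optimization with multi-point bandit feedback. In *Proceedings of the Conference on Learning Theory*.

Arora, R., Dekel, O., & Tewari, A. (2012). Online bandit learning against an adaptive adversary: From regret to policy regret. In *Proceedings of the International Conference on Machine Learning*.

Assouad, P. (1983). Deux remarques sur l'estimation. *Comptes Rendus de l'Académie des Sciences, Série I, 296*, 1021–1024.

Bakhtiari, A., Jamieson, K., Lattimore, T., & Ratliff, L. (2026). *Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret*. arXiv:2611.33531.

Bubeck, S., Devanur, N. R., Huang, Z., & Niazadeh, R. (2017). Online auctions and multi-scale online learning. In *Proceedings of the ACM Conference on Economics and Computation*.

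Bubeck, S., Lee, Y. T., & Eldan, R. (2017). Kernel-based methods for bandit convex optimization. In *Proceedings of the ACM Symposium on Theory of Computing*.

Cesani, L., Papini, M., & Restelli, M. (2026). *Variance-reduced policy gradient is nearly minimax-optimal*. arXiv:2610.13692.

Eldowa, K., Cesa-Bianchi, N., Metelli, A. M., & Restelli, M. (2024). *Information capacity regret bounds for bandits with mediator feedback*. arXiv:2402.10282.

Even-Dar, E., Kakade, S. M., & Mansour, Y. (2009). Online Markov decision processes. *Mathematics of Operations Research, 34*(3), 726–736.

Ibragimov, I. A., & Has'minskii, R. Z. (1981). *Statistical estimation: Asymptotic theory*. New York: Springer.

Ma, Y., Zhao, T., Hatano, K., & Sugiyama, M. (2016). An online policy gradient algorithm for Markov decision processes with continuous states and actions. *Neural Computation, 28*, 563–593.

Metelli, A. M., Papini, M., D'Oro, P., & Restelli, M. (2021). Policy optimization as online learning with mediator feedback. In *Proceedings of the AAAI Conference on Artificial Intelligence*.

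Neu, G., György, A., Szepesvári, C., & Antos, A. (2014). Online Markov decision processes under bandit feedback. *IEEE Transactions on Automatic Control, 59*(3), 676–691.

Papini, M., Metelli, A. M., Lupo, L., & Restelli, M. (2019). Optimistic policy optimization via multiple importance sampling. In *Proceedings of the International Conference on Machine Learning*.

Shamir, O. (2013). On the complexity of bandit and derivative-free stochastic convex optimization. In *Proceedings of the Conference on Learning Theory*.

Veach, E., & Guibas, L. J. (1995). Optimally combining sampling techniques for Monte Carlo rendering. In *Proceedings of SIGGRAPH*.
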